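# Uniform Asymptotics of the Ericson Transition for Orthogonal Symmetry: Large Cross Sections and Growing Numbers of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scattering matrix of a chaotic system with orthogonal symmetry ($\beta=1$), distributed according to the Poisson kernel with arbitrary transmission coefficients of sum $2\pi\Xi$. We give an elementary approximation to the joint density of a principal $n\times n$ block, for even $n$ with $n^3+n\le2\pi\Xi$. Its relative error is $O(n^3/\Xi)$ on the entire support, with an absolute constant. For fixed transmission coefficients of the entrance and exit channels, we deduce the exponent and the prefactor of the cross-section density on every interval $0<\sigma\le\sigma_0<1$. At typical cross sections this yields Ericson's law and its subleading term with a remainder bound, including a contribution omitted in the earlier expansion. Finally, if the transmission coefficients of the block stay bounded away from one, its elements are asymptotically Gaussian in total variation if and only if $n=o(\Xi^{1/3})$.

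## I. Introduction

When many channels are open, the resonances of a chaotic scatterer overlap. Ericson [1] argued that the off-diagonal elements of the scattering matrix $S$ then become Gaussian. Agassi, Weidenmüller and Mantzouranis [2] supported this by a moment calculation; see Ref. [3] for a recent review. Starting from the exact characteristic functions of Refs. [4,5], Köhnes, Che, Dietz and Guhr [6] derived the Gaussian and a first correction for $\beta=2$. Köhnes and Guhr then treated $\beta=4$ [7] and $\beta=1$ [8].

The expansion in Ref. [8] describes one element on the scale of its standard deviation. It does not say how probable a cross section far above the mean is, or how many elements are Gaussian simultaneously. We answer both questions by controlling the relative error of the joint density everywhere.

We consider $M$ channels with transmission coefficients $0<T_c\le1$ and put

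$$
\Xi=\frac1{2\pi}\sum_{c=1}^MT_c,\qquad s_c=\sqrt{1-T_c}.\tag{1}
$$

For a Hamiltonian from the Gaussian Orthogonal Ensemble, in the limit of infinite dimension taken in Ref. [8], the distribution of $S$ at a fixed energy is the Poisson kernel [9,10]

$$
d\mathbb P(S)=\frac{\prod_cT_c^{(M+1)/2}}{|\det(1-\hat sS)|^{M+1}}\,d\mu(S),\qquad \hat s=\operatorname{diag}(s_1,\dots,s_M).\tag{2}
$$

Here $\mu$ is the Circular Orthogonal Ensemble (COE). We take Eq. (2) as the definition of the model. The channel phases are chosen so that the average of $S$ is $\hat s$. Other conventions multiply $S_{ab}$ by a constant phase.

Our starting point is a hypergeometric series found by Jarosz, Vidal and Kanzieper [11]. For equal transmission coefficients, they also related it to Kaneko's integral [12]. Brouwer and Beenakker [13] had earlier obtained the density of a $2\times2$ block in the limit of infinitely many weak channels. The additional step here is to write the series, for arbitrary $T_c$, as a product over the channels times a positive Gaussian average that is uniformly close to one.

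Section II proves the resulting uniform law (Theorem 1). Section III derives the cross-section density (Theorem 2), and Sec. IV the correction to the Gaussian. Section V determines how large a Gaussian block can be (Theorem 3). Section VI compares our formulas with earlier ones.

## II. Ericson transition on the entire support

Section II.A reduces the problem to ideally coupled observed channels. Section II.B gives an exact Gaussian representation of the density, which we estimate in Sec. II.C.

### A. Density of the observed block

We observe the channels $1,\dots,n$, with $n$ even. A prime on a sum or product restricts it to the other $m=M-n$ channels, and $T$ is the diagonal matrix of their transmission coefficients. We set

$$
t={\sum_c}'T_c,\qquad \epsilon=\frac{n^3}t,\qquad s=\operatorname{diag}(s_1,\dots,s_n).
$$

Thus $2\pi\Xi-n\le t\le2\pi\Xi$. We assume $\epsilon\le1$, which implies $m\ge n$.

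Let $\mathcal D$ be the set of complex symmetric $n\times n$ matrices of norm less than one, with Lebesgue measure on the independent entries. The Möbius covariance of the Poisson kernel [10,13] gives, for $c,d\le n$,

$$
S_{cd}=s_c\delta_{cd}+\sqrt{T_cT_d}\,X_{cd},\qquad X=r(1+sr)^{-1}.\tag{3}
$$

Here $r$ is the observed block of the ensemble in which $T_1,\dots,T_n$ are replaced by one. The map from $r$ to the block of $S$ is an automorphism of $\mathcal D$, so it suffices to study the density $f$ of $r$.

Let $\rho_j$ be the singular values of $r$, and let $R=\operatorname{diag}(\rho_1^2,\dots,\rho_n^2,1,\dots,1)$ be of size $m$. The formula of Ref. [11], whose derivation we recall in Appendix A, is

$$
f(r)\propto\det(1-r\bar r)^{\frac{m-n-1}2}\sum_{\mathbf k}\frac{\left(\frac{M+1}2\right)_{\mathbf k}^2}{\left(\frac{m+1}2\right)_{\mathbf k}}\frac{C_{\mathbf k}(1-T)\,C_{\mathbf k}(R)}{|\mathbf k|!\,C_{\mathbf k}(1_m)}.\tag{4}
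$$

The sum runs over partitions, the $C_{\mathbf k}$ are zonal polynomials, and $\propto$ suppresses factors independent of $r$.

The unobserved channels will enter through the function

$$
\phi(\rho)=\frac1{2t}{\sum_c}'\log(1+T_cy),\qquad y=\frac{\rho^2}{1-\rho^2}.\tag{5}
$$

Its series $\phi=\sum_{j\ge1}e_j\rho^{2j}$ has coefficients $e_j=(2jt)^{-1}\sum_c'[1-(1-T_c)^j]$, which lie between $1/(2j)$ and $1/2$. Hence $\phi$ is increasing and strictly convex, and

$$
\phi\ge\tfrac12\log(1+y)\ge\tfrac12\rho^2,\qquad 1\le\phi'(\rho)/\rho\le(1+y)^2.\tag{6}
$$

We write $\Phi(r)=\sum_j\phi(\rho_j)=\sum_je_j\operatorname{tr}(r\bar r)^j$.

### B. Channel factor and Gaussian representation

Put $\tau=\operatorname{diag}(1-\rho_j^2)$ and $y=\operatorname{diag}(y_j)=\tau^{-1}-1$. The Haar average of $C_{\mathbf k}(AOBO^T)$ over $O(m)$ is $C_{\mathbf k}(A)C_{\mathbf k}(B)/C_{\mathbf k}(1_m)$ [14, Thm. 7.2.5]. The series in Eq. (4) therefore equals

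$$
\int dV\,{}_2F_1\!\left(\tfrac{M+1}2,\tfrac{M+1}2;\tfrac{m+1}2;Z\right),\qquad Z=(1-T)(1-V\tau V^T),
$$

where $V$ is uniform among real $m\times n$ matrices with $V^TV=1$. The eigenvalues of $Z$ lie in $[0,1)$.

Let $k=n/2$ and $Y=-Z(1-Z)^{-1}$. By the Euler relation [14, Thm. 7.4.3], the integrand is

$$
\det(1-Z)^{-(M+1)/2}\;{}_2F_1\!\left(-k,k+\tfrac{m+1}2;\tfrac{m+1}2;Y\right).
$$

Kaneko's formula [12] states that the last factor is a constant multiple of

$$
\int_{[0,1]^k}d^ku\prod_{i<j}(u_i-u_j)^4\prod_iu_i(1-u_i)\det(u_i-Y).
$$

After the substitution $u_i\to1-u_i$, each determinant becomes $\det(1-u_i(1-Z))/\det(1-Z)$. Since $1-Z=T+(1-T)V\tau V^T$, we have

$$
\begin{aligned}
\det(1-Z)&=\det T\,\det\tau\,\det(y+V^TT^{-1}V),\\
\det(1-u(1-Z))&=\det(1-uT)\,\det\!\Big(1-u\tau V^T\frac{1-T}{1-uT}V\Big).
\end{aligned}
$$

Let $\langle\cdot\rangle$ be the normalized average on $[0,1]^k$ with the weight

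$$
W(u)=\prod_{i<j}(u_i-u_j)^4\prod_iu_i(1-u_i)\det(1-u_iT),
$$

which does not depend on $r$. Collecting the factors gives

$$
f(r)\propto\det\tau^{-\frac{3n}2-1}\int\frac{\Psi(V)\,dV}{\det(y+V^TT^{-1}V)^{\frac{m+1}2+n}},\qquad
\Psi(V)=\Big\langle\prod_i\det\!\Big(1-u_i\tau V^T\frac{1-T}{1-u_iT}V\Big)\Big\rangle.\tag{7}
$$

The large power $m/2$ can be absorbed into a Gaussian measure. Let $G$ be a real $m\times n$ matrix with independent centered Gaussian entries of variance $T_c/(1+T_cy_j)$. Write $G=VQ^{1/2}$ with $Q=G^TG$. Then $dG\propto\det Q^{(m-n-1)/2}dQ\,dV$, and the density of $G$ is proportional to

$$
e^{t\Phi(r)}\exp\!\big[-\tfrac12\operatorname{tr}Q(y+V^TT^{-1}V)\big].
$$

The Wishart integral reads $\int_{Q>0}\det Q^{\,p-(n+1)/2}e^{-\operatorname{tr}QA/2}dQ\propto\det A^{-p}$. With $p=(m+1)/2+n$, it shows that the integral in Eq. (7) is proportional to $e^{-t\Phi}\,\mathbb E[\det Q^{n+1/2}\Psi(V)]$.

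The mean squared length of column $j$ of $G$ is

$$
\theta_j={\sum_c}'\frac{T_c}{1+T_cy_j}=t(1-\rho_j^2)^2\frac{\phi'(\rho_j)}{\rho_j}.
$$

With $\hat Q_{ij}=Q_{ij}/\sqrt{\theta_i\theta_j}$ we obtain the exact representation

$$
f(r)\propto f_0(r)\,\mathcal E(r),\qquad\mathcal E(r)=\mathbb E\big[\det\hat Q^{\,n+1/2}\,\Psi(V)\big],\tag{8}
$$

where

$$
f_0(r)=\frac1{\mathcal Z}\prod_{j=1}^n(1-\rho_j^2)^{n/2}\Big(\frac{\phi'(\rho_j)}{\rho_j}\Big)^{n+1/2}e^{-t\phi(\rho_j)}\tag{9}
$$

and $\mathcal Z$ normalizes $f_0$ on $\mathcal D$. It is finite, because Eq. (6) gives

$$
\mathcal Zf_0(r)\le e^{-(t-3n-2)\Phi(r)}.\tag{10}
$$

### C. Derivation of the uniform law

We first bound $\Psi$. Since $0\le(1-T)/(1-uT)\le1$, the $i$th determinant in its definition lies between $(1-u_i)^n$ and one. The identity $\sum_i\int\partial_i(u_iW)\,d^ku=0$ gives

$$
2k^2=\sum_i\Big\langle\frac{u_i}{1-u_i}+{\sum_c}'\frac{u_iT_c}{1-u_iT_c}\Big\rangle\ge t\sum_i\langle u_i\rangle.\tag{11}
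$$

Consequently $1-\epsilon/2\le\Psi\le1$.

The normalized entries $G_{cj}/\sqrt{\theta_j}$ have variances $\varpi_{cj}$ with $\sum_c'\varpi_{cj}=1$. We have $T_c/(1+T_cy_j)\le1/(1+y_j)$ and $\theta_j\ge t/(1+y_j)$. Therefore

$$
\varpi_{cj}\le1/t\qquad\text{for every }r\in\mathcal D.
$$

This bound holds up to the boundary of $\mathcal D$, and it is the reason for the uniformity of the result.

By the Cauchy–Binet formula,

$$
\mathbb E\det\hat Q=\sum_{c_1,\dots,c_n\text{ distinct}}\ \prod_j\varpi_{c_jj}\ge1-\frac1t\binom n2 .
$$

The inequalities of Jensen and Bernoulli then give $\mathbb E\det\hat Q^{\,n+1/2}\ge1-\epsilon/2$.

For an upper bound we use $\det\hat Q\le\prod_j\hat Q_{jj}$, whose factors are independent. The $l$th cumulant of $\hat Q_{jj}$ is $2^{l-1}(l-1)!\sum_c'\varpi_{cj}^l$. It is positive and at most that of a gamma variable with mean one and shape $t/2$. Thus

$$
\mathbb E\hat Q_{jj}^{\,n+1}\le\prod_{i=0}^n\Big(1+\frac{2i}t\Big)\le e^{n(n+1)/t},
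$$

and Hölder's inequality gives $\mathbb E\det\hat Q^{\,n+1/2}\le e^{n^2(n+1/2)/t}$. Altogether,

$$
(1-\epsilon/2)^2\le\mathcal E(r)\le e^{5\epsilon/4}.\tag{12}
$$

For $\epsilon\le1$ the ratio of these bounds is at most $e^{3\epsilon}$. As $f$ and $f_0$ are both probability densities, we have proved the following.

**Theorem 1.** *Let $n$ be even and $t\ge n^3$. For all $M$, all transmission coefficients and every $r\in\mathcal D$,*

$$
e^{-3n^3/t}\le\frac{f(r)}{f_0(r)}\le e^{3n^3/t}.
$$

Relative bounds survive the map (3) and integration. The same bounds therefore hold for the distributions of any collection of observed elements, of their real and imaginary parts, and of the cross sections. Blocks of odd size are covered as marginals.

## III. Cross-section distribution

We now take $n=2$ and call the observed channels $a$ and $b$. Let $P(z)$ be the density of $z=S_{ab}=\sqrt\sigma e^{i\psi}$, and let $p(\sigma)$ be that of the cross section. Section III.A finds the exponent of $P$, Sec. III.B its prefactor, and Sec. III.C integrates over $\psi$. In Secs. III and IV we fix $T_a,T_b$ and $\sigma_0<1$, assume $\sigma\le\sigma_0$, and let $t\to\infty$. Constants depend only on $T_a,T_b,\sigma_0$.

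### A. Rate function

By Theorem 1, up to a factor $1+O(1/t)$, the density $P(z)$ is an integral of $f_0$ over the fiber $S_{ab}=z$. We use $(S_{aa},S_{bb})$ as coordinates on the fiber. The Jacobian is smooth and bounded above and below. Define

$$
J(z)=\min\{\Phi(r):S_{ab}=z\}.
$$

The function $\phi$ depends on the other channels only through the probability measure $\nu=t^{-1}\sum_c'T_c\delta_{T_c}$, since each $e_j$ is the integral of a polynomial against $\nu$. We let $\nu$ range over the weakly compact set of all probability measures on $[0,1]$. Both $\Phi$ and the prefactor in Eq. (9) are real analytic on $\mathcal D$, with all derivatives continuous in $\nu$. By Eq. (6), $\Phi$ diverges at the boundary uniformly in $\nu$. Hence $J$ is continuous in $(\nu,z)$, the minimizers stay in a compact set, and the Laplace estimates below are uniform in $\nu$.

In particular $\mathcal Z=4\pi^3t^{-3}(1+O(1/t))$. Equation (10) gives an upper bound on $P$, and integration over a ball of radius $t^{-1/2}$ about a minimizer gives a lower bound:

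$$
C^{-1}t\,e^{-tJ(z)}\le P(z)\le Ct^3e^{-tJ(z)}.\tag{13}
$$

To compute $J(z)$ for $z\ne0$, put

$$
\zeta=\frac z{\sqrt{T_aT_b}},\qquad\ell=\frac{T_aT_b}{4\sigma},\qquad\kappa=s_as_b.
$$

Equation (3) gives $\zeta=r_{12}/\det(1+sr)$. The fiber is thus

$$
1+\operatorname{tr}Br+\kappa\det r=0,\qquad B=\begin{pmatrix}s_a&-1/(2\zeta)\\-1/(2\zeta)&s_b\end{pmatrix}.\tag{14}
$$

The singular values $b_1\ge b_2$ of $B$ satisfy

$$
b_{1,2}^2=\frac{s_a^2+s_b^2}2+\ell\pm d,\qquad d^2=\frac{(s_a^2-s_b^2)^2}4+\ell\big[(s_a+s_b)^2-4\kappa\sin^2\psi\big].\tag{15}
$$

Write $B=U^T\operatorname{diag}(b_1,b_2)U$ with $U$ unitary, and set $\kappa'=\kappa/(\det U)^2$. Then $|b_1b_2-\kappa'|=\ell$. Every $r$ with singular values $\rho_1\ge\rho_2$ has the form

$$
UrU^T=e^{i\chi}\,U'\operatorname{diag}(\rho_1,\rho_2)\,U'^T,\qquad U'\in SU(2).
$$

Put $(U'_{11})^2=(1-x)e^{i\varphi_1}$ and $(U'_{12})^2=xe^{i\varphi_2}$, with $0\le x\le1$. Equation (14) becomes

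$$
-E_0(\chi)=(1-x)E_1(\varphi_1)+xE_2(\varphi_2),\tag{16}
$$

where

$$
E_0=\kappa'\rho_1\rho_2e^{i\chi}+e^{-i\chi},\qquad E_1=b_1\rho_1e^{i\varphi_1}+b_2\rho_2e^{-i\varphi_1},\qquad E_2=b_1\rho_2e^{i\varphi_2}+b_2\rho_1e^{-i\varphi_2}.
$$

These curves are centered ellipses, and $E_0$ is nondegenerate. In direction $\vartheta$, the curve $ue^{i\varphi}+u'e^{-i\varphi}$ has squared support function $|u|^2+|u'|^2+2\operatorname{Re}(uu'e^{-2i\vartheta})$. The support functions $h_j$ of the $E_j$ therefore satisfy, for some $\vartheta_0$,

$$
h_1^2-h_2^2=(b_1^2-b_2^2)(\rho_1^2-\rho_2^2),\qquad h_1^2-h_0^2=g-1-4\ell\rho_1\rho_2\sin^2(\vartheta-\vartheta_0),
$$

with

$$
g=b_1^2\rho_1^2+b_2^2\rho_2^2+2\ell\rho_1\rho_2-\kappa^2\rho_1^2\rho_2^2.
$$

We draw three conclusions.

1. If $g<1$, then $E_1$ and $E_2$ lie strictly inside $E_0$, and Eq. (16) has no solution.
2. If $g=1$, then $E_1$ touches $E_0$ from inside, and there is a solution with $x=0$.
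3. If $g=1$, $b_1>b_2$ and $\rho_1>\rho_2>0$, the solution $r$ is unique. Indeed, $E_2$ lies strictly inside $E_0$, which forces $x=0$. There are exactly two contact points. They differ by $(\chi,\varphi_1)\to(\chi+\pi,\varphi_1+\pi)$ and give the same matrix.

A pair with $g>1$ can be scaled down until $g=1$, which lowers $\Phi$. Hence

$$
J(z)=\min\{\phi(\rho_1)+\phi(\rho_2):\ 1>\rho_1\ge\rho_2\ge0,\ g\ge1\},\qquad J(0)=0.\tag{17}
$$

### B. Saddle point on the real axis

For $z=\sqrt\sigma>0$ the matrix $B$ is real, with eigenvalues

$$
\mu_\pm=\frac{s_a+s_b}2\pm\omega,\qquad\omega=\sqrt{\ell+\tfrac14(s_a-s_b)^2}.
$$

Since $\mu_+\mu_-=\kappa-\ell$, we have

$$
g-1=(\mu_+\rho_1-\mu_-\rho_2)^2-(1-\kappa\rho_1\rho_2)^2.\tag{18}
$$

For $\rho_1\ge\rho_2$, the constraint is thus $K:=\mu_+\rho_1-\mu_-\rho_2+\kappa\rho_1\rho_2\ge1$. Equivalently,

$$
\rho_1\ge F(\rho_2):=\frac{1+\mu_-\rho_2}{\mu_++\kappa\rho_2}.
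$$

We have $F'=-\ell/(\mu_++\kappa\rho_2)^2<0$ and $F''\ge0$. The set $K\ge1$ in $[0,1)^2$ is therefore convex, and $\phi(\rho_1)+\phi(\rho_2)$ has a unique minimizer on it. This minimizer has $\rho_1\ge\rho_2$, because $K(\rho_1,\rho_2)-K(\rho_2,\rho_1)=(s_a+s_b)(\rho_1-\rho_2)$. It has $\rho_2>0$, because $\phi'(0)=0$ and $F'<0$.

Write $\phi_j'=\phi'(\rho_j)$, and similarly $\phi_j''$. The minimizer is the unique solution in $(0,1)^2$ of the Lagrange equations

$$
K=1,\qquad\phi_j'=\lambda K_j,\qquad K_1=\mu_++\kappa\rho_2,\quad K_2=\kappa\rho_1-\mu_-.\tag{19}
$$

On $K=1$ we have $K_1K_2=\ell$, so $\lambda=(\phi_1'\phi_2'/\ell)^{1/2}$.

The minimizing matrix is unique too. If $s_a+s_b>0$, then $b_1>b_2$ and Eq. (19) excludes $\rho_1=\rho_2$, so conclusion 3 applies. If $s_a=s_b=0$, the fiber is affine and $\Phi$ is strictly convex.

Appendix B shows that the Hessian on the fiber is diagonal in suitable coordinates. Its entries are positive multiples of the positive numbers

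$$
\begin{aligned}
H_1&=\frac12\Big(\phi_1''\frac{\phi_2'}{\phi_1'}+\phi_2''\frac{\phi_1'}{\phi_2'}\Big)+\kappa\lambda,&\qquad H_2&=\frac{\lambda(1-\kappa\rho_1\rho_2)}{2\rho_1\rho_2},\\
H_3&=\frac{2\lambda\omega}{\rho_1+\rho_2},&H_4&=\frac{\phi_1'-\phi_2'}{\rho_1-\rho_2}+\kappa\lambda .
\end{aligned}\tag{20}
$$

For $\rho_1=\rho_2$ the last quotient means $\phi_1''$. At $z=0$ the minimizer is $r=0$, which is also unique and nondegenerate.

Uniqueness and nondegeneracy persist under small changes of $(\nu,z)$. By compactness they hold on $\mathcal U=\{|z|^2\le\sigma_0,\ (\operatorname{Im}z)^2\le v_0\}$ for some $v_0>0$. Laplace's method now gives

$$
P(z)=\frac{t\,A(z)}{\pi T_aT_b}\,e^{-tJ(z)}\big(1+O(1/t)\big),\qquad z\in\mathcal U.\tag{21}
$$

The functions $J$ and $A>0$ are smooth on $\mathcal U$, with derivatives bounded uniformly in $\nu$. On the real axis, Appendix B gives

$$
A(\sqrt\sigma)=\frac{\ell^2(\rho_1+\rho_2)^2}{\omega^2\sqrt{H_1H_2H_3H_4}}\prod_{j=1}^2(1-\rho_j^2)\Big(\frac{\phi_j'}{\rho_j}\Big)^{5/2}.\tag{22}
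$$

Near the origin, Appendix C gives

$$
\begin{aligned}
J&=|\zeta|^2-q|\zeta|^4-2\kappa|\zeta|^2\operatorname{Re}\zeta^2+O(|\zeta|^6),\\
A&=1-(6s_a^2+6s_b^2+\bar T)|\zeta|^2-6\kappa\operatorname{Re}\zeta^2+O(|\zeta|^4),
\end{aligned}\tag{23}
$$

where

$$
\bar T=\frac1t{\sum_c}'T_c^2,\qquad q=3-2T_a-2T_b+\frac{\bar T}2 .
$$

### C. Phase integral

We have $p(\sigma)=\frac12\int_0^{2\pi}P(\sqrt\sigma e^{i\psi})\,d\psi$. If $\kappa=0$, one of the two channels is ideal. Rotating its phase shows that $P$ is radial, and Eq. (21) gives $p$ at once.

Now let $\kappa>0$, and put $\Delta J=J(z)-J(\sqrt\sigma)$. By Eq. (15), moving $\psi$ away from zero lowers $g$ by $(d_0-d)(\rho_1^2-\rho_2^2)$, where $d_0=(s_a+s_b)\omega$. If $\sin\psi\ne0$, the feasible set in Eq. (17) shrinks and loses the unique minimizer, which has $\rho_1>\rho_2$. Hence $\Delta J>0$. By compactness, $\Delta J$ is bounded away from zero outside $\mathcal U$.

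For small $\psi$ we have $d_0-d=2\kappa\ell\psi^2/d_0+O(\psi^4)$. The minimizing singular values are smooth and even in $\psi$, and they satisfy $g=1$. Equations (18) and (19) therefore give, up to $O(\psi^4)$,

$$
\Delta J=\lambda(K-1)=\frac{\lambda(d_0-d)(\rho_1^2-\rho_2^2)}{2(1-\kappa\rho_1\rho_2)}=2\Lambda\psi^2,\qquad
\Lambda=\frac{\kappa\ell\lambda^3}{(1-\kappa\rho_1\rho_2)H_3H_4}.\tag{24}
$$

Here we used $H_4=\lambda(s_a+s_b)/(\rho_1-\rho_2)$, which follows from Eq. (19). The function $\Lambda$ is positive and continuous for $\sigma>0$, and $\Lambda=2\kappa|\zeta|^4(1+O(\sigma))$ by Eq. (23). Thus $\Lambda/\sigma^2$ is bounded above and below.

The symmetries $r\to\bar r$ and $r_{12}\to-r_{12}$ make $J$ and $A$ even in both $\operatorname{Re}z$ and $\operatorname{Im}z$. They are therefore smooth functions of $\sigma$ and $v=\sigma\sin^2\psi$ on $\mathcal U$. Equation (23) shows that $\partial_v^2J=O(\sigma)$. It follows that

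$$
\Delta J=2\Lambda\sin^2\psi\,(1+O(v)),\qquad A(z)=A(\sqrt\sigma)(1+O(v)).
$$

If $v_0$ is small enough, then on $\mathcal U$

$$
\Big|\frac{A(z)}{A(\sqrt\sigma)}e^{-t\Delta J}-e^{-2t\Lambda\sin^2\psi}\Big|\le C\sigma\sin^2\psi\;e^{-t\Lambda\sin^2\psi}.
$$

The right side has integral $O(\sigma(1+t\Lambda)^{-3/2})$. The main term has integral $2\pi e^{-t\Lambda}I_0(t\Lambda)$, where $I_0$ is the modified Bessel function, and this is of order $(1+t\Lambda)^{-1/2}$. Outside $\mathcal U$, both the main term and, by Eq. (13), the true integrand are exponentially small in comparison. This proves our second result.

**Theorem 2.** *Fix $T_a,T_b\in(0,1]$ and $\sigma_0<1$. As $t\to\infty$, uniformly in $M$, in the other transmission coefficients and in $0<\sigma=|z|^2\le\sigma_0$, we have $\log P(z)=-tJ(z)+O(\log t)$ with $J$ given by Eq. (17), and*

$$
p(\sigma)=\frac{t\,A(\sqrt\sigma)}{T_aT_b}\,e^{-t[\phi(\rho_1)+\phi(\rho_2)+\Lambda]}\,I_0(t\Lambda)\left[1+O\Big(\frac1t+\frac{\sigma}{1+t\sigma^2}\Big)\right].
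$$

*Here $\rho_1,\rho_2,\lambda$ solve Eq. (19), and $A$ and $\Lambda$ are given by Eqs. (22) and (24). If $\kappa=0$, the error is $O(1/t)$.*

The error is $O(1/t)$ both for typical cross sections and for cross sections of order one. It is $O(t^{-1/2})$ throughout. For $T_a=T_b=1$ we have $\rho_1=\rho_2=\sqrt\sigma$, and the result reads

$$
p(\sigma)=t\,\frac{(1-\sigma)^2\,\phi'(\sqrt\sigma)^4}{\sigma^2\,\phi''(\sqrt\sigma)}\ {\prod_c}'\frac{1-\sigma}{1-(1-T_c)\sigma}\ \big(1+O(1/t)\big).
$$

## IV. Higher order corrections

To extract the full term of order $1/\Xi$, we need the dependence of the error in Eq. (21) on $z$. Appendix D shows that

$$
\mathcal E(r)=\mathcal E(0)+O\big((y_1+y_2)/t+t^{-2}\big).\tag{25}
$$

For small $z$, Laplace's method shows that the mean of $y_1+y_2$ on the fiber is $O(\sigma+1/t)$. The first correction in the Laplace expansion of the $f_0$ integral is smooth and even in $z$. The error factor in Eq. (21) is therefore

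$$
1+c_*+O(\sigma/t+t^{-2}),
$$

where $c_*=O(1/t)$ does not depend on $z$.

Put $\xi=\sqrt{2\pi\Xi}\,\zeta$ and $\tilde\sigma=|\xi|^2$, and insert Eq. (23) together with $t=2\pi\Xi-T_a-T_b$. By Eq. (13), the probability outside a small disc in $z$ is exponentially small. Normalization therefore fixes $c_*$ up to $O(t^{-2})$: the correction must have mean zero under the Gaussian. We arrive at the following statement.

**Corollary.** *Fix $T_a,T_b$. There is $c_0>0$ such that, as $\Xi\to\infty$, uniformly in the other channels and for $\tilde\sigma\le c_0\Xi$, the density of $\xi$ is*

$$
\frac1\pi\exp\left[-\tilde\sigma+\frac{q(\tilde\sigma^2-4\tilde\sigma+2)+(\bar T-T_a-T_b)(\tilde\sigma-1)+2\kappa(\tilde\sigma-3)\operatorname{Re}\xi^2}{2\pi\Xi}+O\Big(\frac{1+\tilde\sigma^3}{\Xi^2}\Big)\right].\tag{26}
$$

Ericson's law thus has vanishing relative error for $\tilde\sigma=o(\sqrt\Xi)$. For $\tilde\sigma=x\sqrt{2\pi\Xi}$ with $x$ bounded, the density of $\tilde\sigma$ is

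$$
e^{-\tilde\sigma}\,e^{qx^2}I_0(2\kappa x^2)\,\big(1+O(\Xi^{-1/2})\big).
$$

Unless $q$ and $\kappa$ both vanish, this is the scale on which the exponential law fails.

## V. Growing numbers of observed channels

Let $D_n$ be the total variation distance between the $n\times n$ matrix $X$ of Eq. (3) and its Ericson approximation. The latter is symmetric, with independent centered circular Gaussian entries of variance $(1+\delta_{cd})/(2\pi\Xi)$ for $c\le d$. We expand the likelihood ratio, as Jiang [15] did for blocks of Haar orthogonal matrices. All constants in this section are absolute.

Let $n$ be even, and assume first that $\epsilon$ is small. Let $\mathbb G$ be the Gaussian law with density $\mathcal Z_G^{-1}e^{-t\operatorname{tr}X\bar X/2}$. By Pinsker's inequality its distance from the Ericson approximation is $O(n^2/t)$. Expectations in this section refer to $\mathbb G$. Define

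$$
L=-2\operatorname{Re}\Upsilon,\qquad \Upsilon=\tfrac t2\operatorname{tr}(\bar XXsX)-(n+1)\operatorname{tr}sX .
$$

Phase invariance gives $\mathbb E\Upsilon=\mathbb E\Upsilon^2=0$. The term $(n+1)\operatorname{tr}sX$ is the divergence of the holomorphic vector field $XsX$ on symmetric matrices. Gaussian integration by parts, followed by Wick's rule, therefore gives

$$
\mathbb EL^2=2\,\mathbb E|\Upsilon|^2=t\,\mathbb E\operatorname{tr}(XsX\bar Xs\bar X)=\frac{n^2+3n+4}t\operatorname{tr}s^2=O(\epsilon).\tag{27}
$$

Put $\mathcal N=\sqrt{t/n}\,\|X\|$. The standard norm bound for Gaussian matrices gives $\mathbb E\mathcal N^4\le C$. Hence the event $\Omega=\{\epsilon\mathcal N^4\le1,\ |L|\le1\}$ satisfies $\mathbb G(\Omega^c)=O(\epsilon)$.

On $\Omega$ we have $\|X\|\le\epsilon^{1/4}/n$, and

$$
r=X(1-sX)^{-1}=X+XsX+O(\|X\|^3).
$$

The real Jacobian of this map is $|\det(1-sX)|^{-2(n+1)}$. Moreover,

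$$
\log(\mathcal Zf_0)=-\tfrac t2\operatorname{tr}r\bar r+O(tn\|r\|^4+n^2\|r\|^2).
$$

Theorem 1 then gives, on $\Omega$,

$$
\frac{d\mathbb P}{d\mathbb G}=\frac{\mathcal Z_G}{\mathcal Z}\,e^{L+O(\epsilon+\epsilon\mathcal N^4)}=\frac{\mathcal Z_G}{\mathcal Z}\big[1+L+O(L^2+\epsilon+\epsilon\mathcal N^4)\big].
$$

By the Cauchy–Schwarz inequality, $\mathbb E[|L|1_{\Omega^c}]=O(\epsilon)$. Integration over $\Omega$ thus yields $1\ge\mathbb P(\Omega)=(\mathcal Z_G/\mathcal Z)(1+O(\epsilon))$. On the other hand, Eqs. (6) and (10) give

$$
\frac{\mathcal Z_G}{\mathcal Z}\ge\Big(1-\frac{3n+2}t\Big)^{n(n+1)/2}=1-O(\epsilon).
$$

It follows that $\mathcal Z_G/\mathcal Z=1+O(\epsilon)$ and $\mathbb P(\Omega^c)=O(\epsilon)$. Therefore

$$
D_n=\tfrac12\,\mathbb E|L|+O(\epsilon).
$$

A Gaussian polynomial of degree three obeys $\|L\|_4\le3^{3/2}\|L\|_2$ [16]. By Hölder's inequality, $\|L\|_2/27\le\mathbb E|L|\le\|L\|_2$. With Eq. (27) we obtain

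$$
C^{-1}\eta-C\epsilon\le D_n\le C(\eta+\epsilon),\qquad\eta^2=\frac{n^2}t\sum_{c\le n}(1-T_c).\tag{28}
$$

Since $\eta^2\le\epsilon$, enlarging $C$ extends this to all $\epsilon\le1$.

The distance $D_n$ is nondecreasing in $n$. So $n^3/\Xi\to0$ implies $D_n\to0$, for either parity of $n$. Conversely, suppose that $T_c\le T_*<1$ for $c\le n$, and that $n^3/\Xi$ stays away from zero along a subsequence. We pass to an even sub-block for which $\epsilon$ tends to a small positive constant. For this sub-block $\eta^2\ge(1-T_*)\epsilon$, so the lower bound in Eq. (28) stays positive. We have proved:

**Theorem 3.** *For even $n$ and $t\ge n^3$, Eq. (28) holds with an absolute constant. As $\Xi\to\infty$, the condition $n=o(\Xi^{1/3})$ implies $D_n\to0$ for arbitrary transmission coefficients. The condition is also necessary if $T_1,\dots,T_n$ stay bounded away from one.*

## VI. Comparison with earlier results

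Take $n=2$, and let the unobserved $T_c$ tend to zero at fixed $t$. Then $\hat Q\to1$ and

$$
\mathcal E\propto\int_0^1u(1-u)e^{-tu}(1-u\tau_1)(1-u\tau_2)\,du.
$$

Evaluating this integral in Eq. (8) reproduces the density of Brouwer and Beenakker [13]. In this limit $\mathcal E$ varies over $\mathcal D$ from $1-4/t+O(t^{-2})$ to one. For $n=2$, the order of the error in Theorem 1 is therefore attained.

Averaging Eq. (26) over the phase gives the subleading term of the rescaled cross-section density,

$$
\frac{e^{-\tilde\sigma}}{2\pi\Xi}\Big[(3-2T_a-2T_b)(\tilde\sigma^2-4\tilde\sigma+2)-(T_a+T_b)(\tilde\sigma-1)+\frac{\bar T}2\tilde\sigma(\tilde\sigma-2)\Big].
$$

The first two terms are the result of Ref. [8]. To see this, use the relations $g_c^++1=2/T_c$ and $(g_c^-)^2+E^2/\Delta^2=(g_c^+)^2-1$ among the parameters of that paper.

The third term is absent there. It corresponds to the part of the channel factor that is quadratic in the $T_c$, which Appendix B of Ref. [8] discards. That part is negligible at this order when $\bar T\to0$, but not in general.

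The COE provides a check. Its exact mean is $\mathbb E|S_{ab}|^2=1/(M+1)$, so $\mathbb E\tilde\sigma=1-1/M+O(M^{-2})$. Equation (26) gives $\mathbb E\tilde\sigma=1+(\bar T-T_a-T_b)/(2\pi\Xi)+O(\Xi^{-2})$, in agreement. Without the term in $\bar T$ one would obtain $1-2/M$.

## VII. Conclusion

For $\beta=1$, a single elementary density approximates every even block of the scattering matrix with $n^3\le t$, with relative error $O(n^3/\Xi)$ on the whole support. It gives the cross-section density up to any fixed $\sigma_0<1$. It also locates two limits of Ericson's law: generically, cross sections of order $\sqrt\Xi$ times the mean, and, for nonideal coupling, blocks of order $\Xi^{1/3}$.

For the complex amplitude we have evaluated the exponent in the open unit disc, but in general the prefactor only along the real diameter and near the origin. This suffices for the cross section. Elsewhere Theorem 1 gives the density as a four-dimensional integral of an elementary function.

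## Appendix

### A — Derivation of the series (4)

In the COE, $r$ has density proportional to $\det(1-r\bar r)^{(m-n-1)/2}$. Given $r$, the complementary diagonal block is distributed as $UR^{1/2}U^T$ with $U$ Haar in $U(m)$ [17]. The weight (2) therefore contributes

$$
\int dU\,\big|\det\big(1-\sqrt{1-T}\;UR^{1/2}U^T\big)\big|^{-(M+1)}.
$$

For complex symmetric $m\times m$ matrices with $\|Z\|\le1$ and $\|Z'\|<1$, the expansion of Faraut and Korányi [18] reads

$$
\det(1-Z\bar Z')^{-p}=\sum_{\mathbf k}(p)_{\mathbf k}\,\mathcal K_{\mathbf k}(Z,Z'),
$$

uniformly in $Z$. The $\mathcal K_{\mathbf k}$ are the reproducing kernels of pairwise inequivalent irreducible $U(m)$-modules of polynomials. They satisfy $\mathcal K_{\mathbf k}(Z,Z)=C_{\mathbf k}(Z\bar Z)/|\mathbf k|!$, and the modules have dimensions $d_{\mathbf k}=(\frac{m+1}2)_{\mathbf k}\mathcal K_{\mathbf k}(1,1)$. Schur orthogonality removes the mixed terms and gives

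$$
\int dU\,|\mathcal K_{\mathbf k}(UZU^T,Z')|^2=\mathcal K_{\mathbf k}(Z,Z)\,\mathcal K_{\mathbf k}(Z',Z')/d_{\mathbf k}.
$$

With $p=(M+1)/2$ this yields Eq. (4).

### B — Hessian and prefactor

For $z>0$ write $B=O^T\operatorname{diag}(\mu_+,\mu_-)O$ with $O$ real orthogonal. Let $\alpha',\delta'$ be the diagonal entries of $OrO^T$, and let $w'$ be its off-diagonal entry. This change of variables preserves Lebesgue measure. The fiber is

$$
\alpha'=-F(\delta')+\frac{\kappa w'^2}{\mu_++\kappa\delta'}.
$$

It contains $\operatorname{diag}(-\rho_1,\rho_2)$, which is therefore the minimizer. Put $\delta'=\rho_2+x_1+ix_2$ and $w'=x_3+ix_4$. Complex conjugation and the symmetry $w'\to-w'$ exclude mixed quadratic terms in $\Phi$.

At $w'=0$ the singular values are $|F(\delta')|$ and $|\delta'|$. The coefficients of $x_1^2$ and $x_2^2$ are thus

$$
\tfrac12\big(\phi_1''F'^2+\phi_1'F''+\phi_2''\big),\qquad\tfrac12\big[\phi_1'(F'^2/\rho_1-F'')+\phi_2'/\rho_2\big].
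$$

We insert $F'=-K_2/K_1$, $F''=2\kappa K_2/K_1^2$ and $K_1\rho_1+K_2\rho_2=1+\kappa\rho_1\rho_2$. The coefficients become $\ell H_1/K_1^2$ and $\ell H_2/K_1^2$.

A real $w'$ perturbs a real symmetric matrix with eigenvalues $-\rho_1$ and $\rho_2$. An imaginary $w'$ becomes, after congruence with $\operatorname{diag}(i,1)$, a real perturbation of $\operatorname{diag}(\rho_1,\rho_2)$. Second-order perturbation theory gives the contribution

$$
\frac{\phi_1'+\phi_2'}{\rho_1+\rho_2}x_3^2+\frac{\phi_1'-\phi_2'}{\rho_1-\rho_2}x_4^2,
$$

and the shift of $\alpha'$ adds $-\kappa\lambda(x_3^2-x_4^2)$. By Eq. (19),

$$
\Phi=J+\frac{\ell}{K_1^2}(H_1x_1^2+H_2x_2^2)+H_3x_3^2+H_4x_4^2+O(|x|^3).
$$

The Gaussian integral equals $\pi^2K_1^2/(t^2\ell\sqrt{H_1H_2H_3H_4})$.

At the minimizer, the original off-diagonal entry satisfies $r_{12}^2=\ell(\rho_1+\rho_2)^2/(4\omega^2)$. Differentiating Eq. (14) at fixed $O,\delta',w'$ gives the Jacobian

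$$
\Big|\frac{\partial\alpha'}{\partial\zeta}\Big|^2=\frac{r_{12}^2}{\zeta^4K_1^2}=\frac{4\ell^3(\rho_1+\rho_2)^2}{\omega^2K_1^2}.
$$

We multiply these two factors by the prefactor in Eq. (9), with $\mathcal Z$ replaced by its leading term $4\pi^3/t^3$, and divide by $T_aT_b$. The result is Eq. (22).

### C — Expansion at the origin

Write $\alpha=r_{11}$, $\delta=r_{22}$ and $\Pi=(1+s_a\alpha)(1+s_b\delta)$. Put $\gamma=2e_2=1-\bar T/2$ and $\varsigma=s_a^2+s_b^2$. Let $O_j$ denote terms of degree at least $j$ in $\alpha,\delta,\zeta$ and their conjugates. The fiber equation $r_{12}=\zeta(\Pi-\kappa r_{12}^2)$ gives $r_{12}=\zeta\Pi-\kappa\zeta^3+O_4$. Hence

$$
\begin{aligned}
\Phi={}&\tfrac12(|\alpha|^2+|\delta|^2)+|\zeta|^2|\Pi|^2-2\kappa|\zeta|^2\operatorname{Re}\zeta^2\\
&+\gamma\Big[|\zeta|^4+2|\zeta|^2(|\alpha|^2+|\delta|^2)+2\operatorname{Re}(\alpha\delta\bar\zeta^2)+\tfrac12(|\alpha|^4+|\delta|^4)\Big]+O_5 .
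\end{aligned}
$$

The function $\Phi$ is even in $\zeta$. Its minimum lies at $(\alpha,\delta)=-2|\zeta|^2(s_a,s_b)+O(|\zeta|^4)$. This gives the first line of Eq. (23), with $q=2\varsigma-\gamma$.

The Hessian at the minimum is $1+O(|\zeta|^2)$, with trace $4+4(\varsigma+4\gamma)|\zeta|^2+O(|\zeta|^4)$. Up to $O(|\zeta|^4)$, the amplitude $A$ is therefore the product of

$$
1-2(\varsigma+4\gamma)|\zeta|^2,\qquad1+2(5\gamma-1)|\zeta|^2,\qquad1-4\varsigma|\zeta|^2-6\kappa\operatorname{Re}\zeta^2.
$$

These factors come from the Hessian, the prefactor in Eq. (9) and the Jacobian $|\partial_\zeta r_{12}|^2$, respectively. Their product is the second line of Eq. (23).

### D — Proof of Eq. (25)

For $y_1+y_2\ge1$ the claim follows from Eq. (12), so assume $y_j\le1$. Equation (11) gives $\langle u\rangle\le2/t$. The same integration by parts, applied to $u^2W$, gives $\langle u^2\rangle\le6/t^2$. Hence

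$$
\Psi=1-\langle u\rangle\operatorname{tr}\big[\tau V^T(1-T)V\big]+O(t^{-2}).
$$

The entries of $G^TG/t$ and $G^T(1-T)G/t$ are sums of independent terms, with joint cumulants of order $l$ of size $O(t^{1-l})$. Their central moments are thus $O(1/t)$ at order two and $O(t^{-2})$ at each higher order. Both $\det\hat Q^{5/2}$ and $V^T(1-T)V$ are polynomially bounded functions of these entries, and they are smooth in a fixed neighborhood of the mean. Taylor's formula gives

$$
\mathcal E=1+{\sum_c}'\Big[\tfrac{15}4(\varpi_{c1}^2+\varpi_{c2}^2)-\tfrac52\varpi_{c1}\varpi_{c2}\Big]-\langle u\rangle\sum_j\tau_j{\sum_c}'\varpi_{cj}(1-T_c)+O(t^{-2}).
$$

Since $\varpi_{cj}=(T_c/t)(1+O(y_j))$ and $\tau_j=1+O(y_j)$, Eq. (25) follows.

## References

[1] T. Ericson, Phys. Rev. Lett. **5**, 430 (1960).

[2] D. Agassi, H. A. Weidenmüller, and G. Mantzouranis, Phys. Rep. **22**, 145 (1975).

[3] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

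[4] A. Nock, S. Kumar, H.-J. Sommers, and T. Guhr, Ann. Phys. **342**, 103 (2014).

[5] S. Kumar, B. Dietz, T. Guhr, and A. Richter, Phys. Rev. Lett. **119**, 244102 (2017).

[6] S. Köhnes, J. Che, B. Dietz, and T. Guhr, arXiv:2603.12068.

[7] S. Köhnes and T. Guhr, arXiv:2610.00624.

[8] S. Köhnes and T. Guhr, arXiv:2610.25103.

[9] P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. **161**, 254 (1985).

[10] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[11] A. Jarosz, P. Vidal, and E. Kanzieper, Phys. Rev. B **91**, 180203(R) (2015).

[12] J. Kaneko, SIAM J. Math. Anal. **24**, 1086 (1993).

[13] P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **55**, 4695 (1997).

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[15] T. Jiang, Ann. Probab. **34**, 1497 (2006).

[16] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 5.

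[17] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[18] J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990).
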